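\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ev}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\newtheorem{defi}[lemma]{Definition}

\title{Sharp thresholds for random subspaces and a two-sided randomized Dvoretzky theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constant factors, the dimension in which a Haar distributed subspace of $\R^N$ starts to meet a given open or closed subset of the unit sphere. The answer is expressed through coverings of the set by pieces with small Euclidean neighbourhoods. Applied to the set where a norm deviates from its median, it characterizes the order of the critical dimension in the randomized Dvoretzky theorem, for every norm and every accuracy.

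The proof rests on a general fact: every increasing Borel property of subspaces has a sharp threshold, with a window of width $O(\sqrt{k})$ around the critical dimension $k$. This extends the phase transition known for convex cones.

We also show that a set of measure $e^{-L}$ is met with probability at least $1/2$ by a random subspace of dimension at most $(2+o(1))L$, as $L\to\infty$, uniformly in $N$. The constant $2$ is optimal. Thus almost spherical random sections imply concentration of measure.

As an application we extend Adamczak's estimate for $\ell_1^n(\ell_2^m)$ to all norms whose median is close to their maximum on the sphere, and we prove that for small distortion it has the right order for Haar distributed subspaces of $\ell_1^n(\ell_2^m)$.
\end{abstract}

\section{Introduction}

\subsection{General overview}

Many constructions in quantum information theory and in the geometry of normed spaces use a function which is almost constant on the unit sphere of a random subspace. The uncertainty relations of Fawzi, Hayden and Sen \cite{FHS} and of Adamczak \cite{Ada} are of this kind. There the function is the norm of $\ell_1^n(\ell_2^m)$, which after normalization is the classical fidelity between the outcome distribution of a measurement and the uniform distribution.

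The model statement is the randomized Dvoretzky theorem. Let $\|\cdot\|$ be a norm on $\R^N$, let $M$ and $b$ be its median and maximum on the Euclidean unit sphere, and let $E_k$ be a Haar distributed subspace of dimension $k$. One asks for which $k$ it is likely that
\begin{align}\label{eq:spherical}
(1-\varepsilon)M|x| \le \|x\| \le (1+\varepsilon)M|x| \quad \textrm{for all } x\in E_k .
\end{align}
By Milman's theorem \cite{Mil}, in the form due to Gordon \cite{Gor85} and Schechtman \cite{Sch89}, it is enough that
\begin{align}\label{eq:classical}
k\le c\,\varepsilon^2N(M/b)^2 .
\end{align}
For fixed $\varepsilon$ this is the right order, as shown by Milman and Schechtman \cite{MS} and by Huang and Wei \cite{HW}.

For small $\varepsilon$ the bound \eqref{eq:classical} may be far from the truth. In $\ell_\infty^N$ the critical dimension is of order $\varepsilon\log N/\log(1/\varepsilon)$ \cite{Sch07,Tik}. Further regimes occur in $\ell_p^N$ and in subspaces of $L_p$ \cite{PVZ,PV}. Using random unitary matrices, Adamczak \cite{Ada} found almost spherical sections of $\ell_1^n(\ell_2^m)$ of dimension $cN\min(\varepsilon,\varepsilon^2m)$, where $N=nm$, and asked whether such improvements hold for more general Banach spaces. To our knowledge, no two-sided description of the critical dimension for all norms and all $\varepsilon$ has been available. We give one here. We consider only random sections. For the different problem of finding the best section see \cite{KM}, and for recent results on the outer radius of random sections see \cite{Mou}.

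Condition \eqref{eq:spherical} says that $E_k$ misses a certain subset of the sphere. We therefore study the following quantity.

\begin{defi}[Critical dimension]
For a nonempty set $A\subseteq S^{N-1}$, open or closed, let
\begin{displaymath}
k(A)=\min\{k\ge 1\colon \p(E_k\cap A\neq\emptyset)\ge 1/2\}.
\end{displaymath}
\end{defi}

Three classical approaches give information on $k(A)$. Gordon's escape theorem \cite{Gor88} bounds it from below through the Gaussian width of $A$. For convex cones this bound is accurate, and Amelunxen, Lotz, McCoy and Tropp \cite{ALMT} proved that the transition is sharp. However, the width does not distinguish a set from its convex hull, and the set where \eqref{eq:spherical} fails is far from convex. The energy method of Mattila \cite{Mat} applies to general sets, but it concerns positivity of the probability, not its size. Finally, the sampling theorem of Klartag and Regev \cite{KR} shows that a subspace of dimension $N/2$ is likely to meet any set of measure at least $C\exp(-cN^{1/3})$.

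\subsection{Thin sets}

Let $\sigma$ be the uniform probability measure on $S^{N-1}$ and let $A^r$ be the set of points of the sphere at Euclidean distance less than $r$ from $A$. Milman's argument shows that $E_k$ misses a set which has a neighbourhood of small measure. The next definition allows a different radius for different parts of the set.

\begin{defi}\label{def:thin}
Let $k\in[1,N]$. A set $A\subseteq S^{N-1}$ is $k$-thin if it can be covered by sets $A_1,A_2,\ldots\subseteq S^{N-1}$, possibly empty, such that
\begin{displaymath}
\sigma\big(A_j^{\,r_j}\big)\le 2^{-jk},\quad \textrm{where } r_j=2^{-j}\sqrt{k/N},\quad j=1,2,\ldots
\end{displaymath}
We denote by $\kappa(A)$ the supremum of all such $k$, and set $\kappa(A)=1$ if there is none.
\end{defi}

The first scale corresponds to \eqref{eq:classical}, while for large $j$ the condition resembles a lower bound on the Hausdorff codimension. Our main result says that thinness is the only reason for which a random subspace can miss a set. In this respect it is akin to the expectation thresholds of Kahn and Kalai \cite{KK}. The results are as follows.

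\begin{itemize}
\item In Theorem \ref{th:formula} we prove that $k(A)$ and $\kappa(A)$ agree up to universal factors, for every nonempty open or closed set $A$.

\item In Theorem \ref{th:threshold} and Corollary \ref{cor:threshold} we show that every increasing Borel property of subspaces has a transition window of width $O(\sqrt{k_0})$, where $k_0$ is its critical dimension. No convexity or symmetry of the property is assumed.

\item In Section \ref{sec:optimality} we prove that $k(A)\le(2+o(1))\log(1/\sigma(A))$ as $\sigma(A)\to0$. Spherical caps show that the constant $2$ and the order of the window are optimal.

\item Section \ref{sec:applications} contains two short applications, to orthogonal pairs of vectors and to uniform sparse recovery.

\item In Section \ref{sec:embeddings} we deduce the two-sided randomized Dvoretzky theorem. We also extend Adamczak's bound to all norms with $M$ close to $b$, and find the order of the critical dimension for $\ell_1^n(\ell_2^m)$ when $\varepsilon$ is below a universal constant.
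\end{itemize}

\section{Main results}

\subsection{Notation}

Throughout, $N\ge2$ and $|\cdot|$ is the Euclidean norm. By $\gamma$ we denote the standard Gaussian measure on $\R^N$ and by $g_1,g_2,\ldots$ independent vectors with law $\gamma$. The $N\times k$ matrix with columns $g_1,\ldots,g_k$ is denoted by $G_k$. For $k\le N$ its range is distributed as $E_k$. For $B\subseteq\R^N$, $B^r$ is the open $r$-neighbourhood of $B$ in $\R^N$.

A square integrable function $f$ on a Gaussian space has an orthogonal expansion $f=\sum_{d\ge0}f_d$, where $f_d$ belongs to the $d$-th chaos, i.e. the span of the Hermite polynomials of total degree $d$. For $|\rho|\le1$ the operator $T_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,g)$, with $g$ standard Gaussian, multiplies $f_d$ by $\rho^d$.

Logarithms are natural. The letters $C_1,C_2,\ldots$ denote fixed universal constants, and $c,C$ denote positive universal constants which may change between occurrences. We write $x\simeq y$ if $cy\le x\le Cy$.

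\subsection{The critical dimension \label{sec:critical}}

Our main result is the following.

\begin{theorem}\label{th:formula}
For every nonempty set $A\subseteq S^{N-1}$ which is open or closed,
\begin{displaymath}
\frac{1}{14}\,\kappa(A)\le k(A)\le C_1\kappa(A).
\end{displaymath}
\end{theorem}

The lower bound is a form of the classical argument. For the upper bound we have to construct a covering, knowing only that a certain probability is less than $1/2$. The key point is that this probability becomes exponentially small when the dimension is halved. This holds in great generality.

\begin{theorem}\label{th:threshold}
Let $\Ev_k\subseteq\R^{N\times k}$, $k\ge1$, be Borel sets such that
\begin{itemize}
\item[a)] if $G\in\Ev_k$, then $GO\in\Ev_k$ for every orthogonal $k\times k$ matrix $O$,
\item[b)] if $G\in \Ev_k$, then $(G,x)\in\Ev_{k+1}$ for every $x\in\R^N$.
\end{itemize}
Let $p_k=\p(G_k\in\Ev_k)$ and assume that $k_0=\min\{k\colon p_k\ge1/2\}$ is finite. Then for all $k\ge1$,
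\begin{align}\label{eq:threshold}
\min(p_k,1-p_k)\le\exp\Big(-\frac{(k-k_0)^2}{C_2\max(k,k_0)}\Big).
\end{align}
\end{theorem}

Call a nonempty family $\mathcal{P}$ of nonzero subspaces of $\R^N$ an \emph{increasing Borel property} if it is closed under passing to larger subspaces and its intersection with each Grassmannian is a Borel set. Taking for $\Ev_k$ the set of matrices with range in $\mathcal{P}$ we obtain the following.

\begin{corollary}\label{cor:threshold}
For every increasing Borel property $\mathcal{P}$, the numbers $p_k=\p(E_k\in\mathcal{P})$, $1\le k\le N$, satisfy \eqref{eq:threshold}.
\end{corollary}

We first derive Theorem \ref{th:formula} from Theorem \ref{th:threshold}.

\subsubsection{Theorem \ref{th:threshold} implies Theorem \ref{th:formula}}

We begin with the lower bound. Moments of the gradient were used for a similar purpose in \cite{PVZ,PV}. Here we combine them with Morrey's inequality.

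\begin{lemma}\label{le:tube}
For every closed $A\subseteq S^{N-1}$, $r>0$ and $1\le l\le N$,
\begin{displaymath}
\p(E_l\cap A\ne\emptyset)\le\Big(8+\frac{20}{r}\sqrt{\frac{l}{N}}\Big)^{2l}\sigma(A^r).
\end{displaymath}
\end{lemma}

\begin{proof}
Let $h(x)=(1-\dist(x,A)/r)_+$ on the sphere, and let $H(x)=|x|h(x/|x|)$, $H(0)=0$. The function $H$ is Lipschitz and $\nabla H$ is homogeneous of degree zero. For almost every $x\in S^{N-1}$ we have $\nabla H(x)=h(x)x+v(x)$ with $v(x)\perp x$ and $|v(x)|\le1/r$, and $\nabla H(x)=0$ if $x\notin A^r$. By Fubini's theorem, for almost every $E=E_l$ the gradient of $H|_E$ equals $P_E\nabla H$ almost everywhere on $E$, where $P_E$ is the orthogonal projection.

Fix such an $E$, let $y$ be uniform in its unit ball, and put $D(E)=(\E_y|P_E\nabla H(y)|^{2l})^{1/2l}$. If $x$ is a point of this ball, then $(1-t)x+ty$ has density at most $t^{-l}$ with respect to the law of $y$. Hence
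\begin{displaymath}
|H(x)-\E_yH(y)|\le2\int_0^1\E_y|P_E\nabla H((1-t)x+ty)|\,dt\le2D(E)\int_0^1t^{-1/2}dt=4D(E).
\end{displaymath}
If $x\in E\cap A$, then $1=H(x)-H(0)\le8D(E)$. Thus $\p(E_l\cap A\neq\emptyset)\le8^{2l}\,\E D(E_l)^{2l}$.

To compute the expectation, choose first a uniform point $x\in S^{N-1}$ and then $E_l=\R x\oplus E'$, where $E'$ is a Haar distributed $(l-1)$-dimensional subspace of $x^\perp$. For a unit vector $u\perp x$ the moments of the beta distribution give
\begin{align}\label{eq:beta}
\E|P_{E'}u|^{2l}=\prod_{i=0}^{l-1}\frac{l-1+2i}{N-1+2i}\le\Big(\frac{6l}{N}\Big)^l .
\end{align}
By Minkowski's inequality, $\E D(E_l)^{2l}\le(1+r^{-1}\sqrt{6l/N})^{2l}\sigma(A^r)$, which proves the lemma.
\end{proof}

Suppose that $A$ is $k$-thin and $1\le l\le k/14$. The sets $A_j$ may be replaced by their closures. Since $8+20\cdot2^j\le2^{6j}$, the lemma gives
\begin{align}\label{eq:thin-missed}
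\p(E_l\cap A\ne\emptyset)\le\sum_{j\ge1}2^{12jl-jk}\le\sum_{j\ge1}4^{-j}=\frac13 .
\end{align}
Therefore $k(A)\ge\kappa(A)/14$.

We prove the upper bound in a Gaussian form, which will be needed again in Section \ref{sec:optimality}. For a nonempty open set $B\subseteq\R^N$ consider the open sets
\begin{displaymath}
\Ev_k(B)=\{G\in\R^{N\times k}\colon G\theta\in B\textrm{ for some }\theta\in S^{k-1}\}.
\end{displaymath}
They satisfy conditions a) and b) of Theorem \ref{th:threshold}. The corresponding number $k_0$ is finite, because $\gamma(B)>0$. We denote it by $\tau(B)$.

\begin{prop}\label{prop:cover}
Let $B\subseteq\R^N$ be open and nonempty, and suppose that $k=\tau(B)/C_3\ge1$. Then $B$ is covered by closed sets $B_1,B_2,\ldots$ such that
\begin{displaymath}
\gamma\big(B_j^{\,s_j}\big)\le2^{-jk},\quad\textrm{where } s_j=2^{-j}\sqrt{k}.
\end{displaymath}
Every orthogonal transformation which preserves $B$ preserves each $B_j$.
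\end{prop}

\begin{proof}
Let $l=\lfloor\tau(B)/2\rfloor$ and $\Ev=\Ev_l(B)$. By Theorem \ref{th:threshold}, $p:=\p(G_l\in\Ev)\le e^{-l/(2C_2)}$. Define
\begin{displaymath}
h(x)=\p\big((x,g_2,\ldots,g_l)\in\Ev\big).
\end{displaymath}
Then $0\le h\le1$ and $h=1$ on $B$.

We first show that the Hermite expansion of $h$ decays quickly. By the invariance of $\Ev$, for each $\theta\in S^{l-1}$ we have $\E\,\mathbf{1}_\Ev(G_l)h_d(G_l\theta)=\int hh_d\,d\gamma=\|h_d\|_2^2$. We average over $\theta$ and apply the Cauchy--Schwarz inequality. If $\theta,\theta'$ are independent and uniform on $S^{l-1}$, this gives
\begin{displaymath}
\|h_d\|_2^4\le p\,\E\,h_d(G_l\theta)h_d(G_l\theta')=p\,\|h_d\|_2^2\,\E\la\theta,\theta'\ra^d .
\end{displaymath}
The last expectation vanishes for odd $d$. For $d=2m$ it equals
\begin{displaymath}
\prod_{i=0}^{m-1}\frac{2i+1}{2i+l}\le\exp\Big(-\sum_{i=0}^{m-1}\frac{l-1}{2i+l}\Big)\le\Big(1+\frac dl\Big)^{-(l-1)/2}.
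\end{displaymath}
Consequently, for all $d\ge 0$,
\begin{align}\label{eq:decay}
\|h_d\|_2^2\le p\,(1+d/l)^{-(l-1)/2}.
\end{align}

By Mehler's formula, $T_\rho h(x)=\sum_d\rho^dh_d(x)$ for every $x$ and $0<\rho<1$. As $B$ is open, $T_\rho h(x)\to1$ for $x\in B$ when $\rho\to1$. Hence $\sum_d|h_d|\ge1$ everywhere on $B$. Let $I_1=[0,2l)$ and $I_j=[2^{j-1}l,2^jl)$ for $j\ge2$. Then the closed sets
\begin{displaymath}
B_j=\Big\{x\colon\sum_{d\in I_j}|h_d(x)|\ge2^{-j}\Big\}
\end{displaymath}
cover $B$. They inherit its symmetries, since $h$ and all the $h_d$ do.

It remains to estimate their neighbourhoods. The partial derivatives of $h_d$ lie in the $(d-1)$-th chaos and $\int|\nabla h_d|^2d\gamma=d\|h_d\|_2^2$. By induction, the tensor of derivatives of order $i$ satisfies $\int\|\nabla^ih_d\|_{HS}^2\,d\gamma\le d^i\|h_d\|_2^2$. By Taylor's formula, $|h_d(x+v)|\le\sum_i\|\nabla^ih_d(x)\|_{HS}|v|^i/i!$, and so
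\begin{displaymath}
\Big\|\sup_{|v|\le s}|h_d(\cdot+v)|\Big\|_2\le e^{s\sqrt d}\,\|h_d\|_2 .
\end{displaymath}
For $d\in I_j$ we have $s_j\sqrt d\le\sqrt{kl}$ and $1+d/l\ge2^{j-1}$, and there are at most $2^jl$ such $d$. Chebyshev's inequality and \eqref{eq:decay} yield
\begin{displaymath}
\gamma\big(B_j^{\,s_j}\big)\le4^j(2^jl)^2e^{2\sqrt{kl}}\,p\,2^{-(j-1)(l-1)/2}\le\Big(16l^2e^{2\sqrt{kl}-l/(2C_2)}\Big)\Big(16\cdot2^{-(l-1)/2}\Big)^{j-1}.
\end{displaymath}
If $C_3$ is large enough, then $l$ is large and $k/l$ is small, so both expressions in parentheses are at most $2^{-k}$.
\end{proof}

We can now finish the proof of Theorem \ref{th:formula}. If $A$ is closed, then by compactness $\p(E_l\cap A^r\neq\emptyset)\to\p(E_l\cap A\ne\emptyset)$ as $r\to0$. Thus
\begin{align}\label{eq:closed-open}
k(A^r)=k(A)\quad\textrm{for all sufficiently small } r,
\end{align}
and we may assume that $A$ is open. Since $\kappa(A)\ge1$, we may also assume that $k=k(A)/C_3$ exceeds a large universal constant.

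The open cone $B=\{tx\colon t>0,\,x\in A\}$ has $\tau(B)=k(A)$. Take the sets $B_j$ from Proposition \ref{prop:cover} and put $A_j=\{x\in S^{N-1}\colon\sqrt Nx\in B_j\}$. These sets cover $A$. Let $r_j=s_j/(2\sqrt N)$. If $y\in A_j^{r_j}$ and $|t-\sqrt N|\le s_j/2$, then $ty\in B_j^{s_j}$. The variable $|g_1|$ is independent of $g_1/|g_1|$, and its density is at least $c$ on $[\sqrt N-1/2,\sqrt N+1/2]$. Therefore
\begin{displaymath}
\sigma\big(A_j^{\,r_j}\big)\le C2^j\gamma\big(B_j^{\,s_j}\big)\le C2^{j}2^{-jk}\le2^{-jk/4}.
\end{displaymath}
Since $r_j=2^{-j}\sqrt{k/(4N)}$, the set $A$ is $(k/4)$-thin. This proves the upper bound.

\subsubsection{Proof of Theorem \ref{th:threshold}}

As in the theory of sharp thresholds for random graphs \cite{FK}, we bound the increment $p_{k+1}-p_k$ from below by the influence of one coordinate, here one column of $G_k$. Keller, Mossel and Sen \cite{KMS} observed that a random rotation makes the geometric influences of a convex set large. We need a statement of this type for resampling a column, and for arbitrary sets. (For thresholds of subspaces over finite fields see \cite{Ros}.) The next lemma compares resampling one column with a small noise applied to the whole matrix.

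\begin{lemma}\label{le:influence}
Let $f\colon\R^{N\times k}\to\R$ be square integrable with respect to the law of $G_k$, with $f(GO)=f(G)$ for all orthogonal $k\times k$ matrices $O$. Let $f^\circ$ be the conditional expectation of $f$ given the first $k-1$ columns. Then, for $\rho=e^{-1/k}$,
\begin{displaymath}
\|f-f^\circ\|_2^2\ge\sum_{d\ge1}\frac{d}{2k+3d}\|f_d\|_2^2\ge\frac15\la f,f-T_\rho f\ra .
\end{displaymath}
\end{lemma}

\begin{proof}
The second inequality holds because $d/(2k+3d)\ge\frac15\min(1,d/k)\ge\frac15(1-e^{-d/k})$.

Rotations and the conditional expectation preserve each chaos. For the first inequality we may thus assume that $f=f_d$, $d\ge1$ and $\|f\|_2=1$. Identify the $d$-th chaos in the usual way with the symmetric tensors in $(\R^N\otimes\R^k)^{\otimes d}$. Then $f$ is a unit tensor fixed by all the maps $(\id\otimes O)^{\otimes d}$, and $f^\circ=(\id\otimes(\id-e_ke_k^T))^{\otimes d}f$.

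For a $k\times k$ matrix $X$ let $X^{(a)}$ denote $\id\otimes X$ acting on the $a$-th factor. For $i,j\le k$ and $w\in S^{k-1}$ put
\begin{displaymath}
S_{ij}=\sum_{a=1}^d(e_ie_j^T)^{(a)},\qquad \mathcal{N}_w=\sum_{a=1}^d(ww^T)^{(a)}=\sum_{i,j}w_iw_jS_{ij}.
\end{displaymath}
The operator $\mathcal{N}_{e_k}$ is self-adjoint and $\mathcal{N}_{e_k}f^\circ=0$. Hence
\begin{align}\label{eq:CS}
\la f,\mathcal{N}_{e_k}f\ra=\la f-f^\circ,\mathcal{N}_{e_k}f\ra\le\|f-f^\circ\|_2\,\|\mathcal{N}_{e_k}f\|_2 .
\end{align}
By the invariance of $f$, neither $\la f,\mathcal{N}_wf\ra$ nor $\|\mathcal{N}_wf\|_2$ depends on $w$, so we may average over a uniform $w$. Since $\sum_iS_{ii}=d\,\id$, we get $\la f,\mathcal{N}_wf\ra=d/k$. Next,
\begin{displaymath}
\sum_{i,j}S_{ij}^TS_{ij}=dk\,\id+\sum_{a\ne b}F_{ab},
\end{displaymath}
where $F_{ab}$ is the isometry exchanging the $\R^k$ components of the factors $a$ and $b$. Thus $\sum_{i,j}\|S_{ij}f\|_2^2\le d(k+d)$. The formula for the fourth moments of $w$ now gives
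\begin{displaymath}
\|\mathcal{N}_wf\|_2^2=\frac{\|\sum_iS_{ii}f\|_2^2+\sum_{i,j}\|S_{ij}f\|_2^2+\sum_{i,j}\la S_{ij}f,S_{ji}f\ra}{k(k+2)}\le\frac{d(2k+3d)}{k^2}.
\end{displaymath}
Inserting both estimates in \eqref{eq:CS} proves the lemma.
\end{proof}

We will also use Borell's noise stability theorem.

\begin{theorem}[Borell, \cite{Bor}]\label{th:Borell}
Let $0<\rho<1$. Among Borel sets $\Ev$ of a given standard Gaussian measure, the quantity $\la\mathbf{1}_\Ev,T_\rho\mathbf{1}_\Ev\ra$ is maximal for half-spaces.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
Put $q_k=\min(p_k,1-p_k)$ and $L_k=\log(1/q_k)\ge\log2$. We first show that, whenever $q_k>0$,
\begin{align}\label{eq:step}
p_{k+1}-p_k\ge c_0\,q_k\min\big(1,\sqrt{L_k/k}\big),
\end{align}
where $c_0\in(0,1/2]$ is universal.

Let $f=\mathbf{1}_{\Ev_k}$. By a) and b), $G_{k+1}\in\Ev_{k+1}$ as soon as one of the matrices $G_k$ and $(g_1,\ldots,g_{k-1},g_{k+1})$ belongs to $\Ev_k$. Given the first $k-1$ columns, these two events are independent and each has probability $f^\circ$. Therefore
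\begin{displaymath}
p_{k+1}-p_k\ge\E f^\circ(1-f^\circ)=\|f-f^\circ\|_2^2\ge\frac15\la f,f-T_\rho f\ra,\qquad\rho=e^{-1/k}.
\end{displaymath}
The right hand side is unchanged if $f$ is replaced by $1-f$. Let $Z,Z'$ be independent standard Gaussian variables and choose $a\ge0$ with $\p(Z\ge a)=q_k$. By Theorem \ref{th:Borell} and the bound $1-\rho^2\ge1/(2k)$,
\begin{displaymath}
\la f,f-T_\rho f\ra\ge\p\big(Z\ge a,\ \rho Z+\sqrt{1-\rho^2}Z'<a\big)\ge\p(Z'\le-2)\,\p\big(a\le Z\le a+k^{-1/2}\big).
\end{displaymath}
The Gaussian tail is log-concave, and the Gaussian density at $a$ is at least $cq_k\sqrt{L_k}$. Hence the last probability is at least $q_k(1-\exp(-c\sqrt{L_k/k}))$, and \eqref{eq:step} follows.

Now fix $k$ with $q_k>0$ and let $K=\max(k,k_0)$. Put $w(x)=\min(1,\sqrt{x/K})$ and $\Psi(x)=x+2\sqrt{Kx}$. The function $\Psi$ is increasing and concave, with $\Psi'(x)w(x)\ge1$ and $\Psi'(2x)\ge\Psi'(x)/2$.

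If $k\le i\le k_0-2$, then \eqref{eq:step} gives $L_i-L_{i+1}\ge c_0w(L_i)/2$. By concavity, $\Psi(L_i)-\Psi(L_{i+1})\ge c_0/2$. If $k_0\le i\le k-1$, then \eqref{eq:step} gives $L_{i+1}\ge L_i+c_0w(L_i)$. Since $c_0w(L_i)\le L_i$, we get $\Psi(L_{i+1})-\Psi(L_i)\ge\Psi'(2L_i)c_0w(L_i)\ge c_0/2$.

In both cases, summing over $i$ shows that $\Psi(L_k)\ge\frac{c_0}{2}(|k-k_0|-1)$. As also $\Psi(L_k)\ge c_0/2$, we obtain
\begin{displaymath}
L_k+2\sqrt{KL_k}\ge\frac{c_0}{4}|k-k_0| .
\end{displaymath}
Since $|k-k_0|\le K$, this implies $L_k\ge(k-k_0)^2/(C_2K)$.
\end{proof}

\subsubsection{Complex subspaces}

In quantum information theory one works with complex subspaces. Let $N\ge4$ be even and identify $\R^N$ with $\C^{N/2}$. The complex span of $g_1,\ldots,g_k$ is Haar distributed for $k\le N/2$, so Corollary \ref{cor:threshold} holds also for complex subspaces. Let $k_\C(A)$ be the critical dimension defined with them.

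\begin{prop}\label{prop:complex}
If $A\subseteq S^{N-1}$ is nonempty, open or closed, and invariant under multiplication by complex numbers of modulus one, then $k_\C(A)\simeq k(A)\simeq\kappa(A)$.
\end{prop}

\begin{proof}
The complex span contains the real span, so $k_\C(A)\le k(A)$. For the converse we may assume that $k(A)$ is large. The proof of Theorem \ref{th:formula} then shows that $A$ is $ck(A)$-thin, with pieces $A_j$ having the same invariance. For such a piece the vector $v(x)$ in the proof of Lemma \ref{le:tube} is orthogonal to $\C x$. That proof thus applies to a random complex subspace $\C x\oplus E'$ of real dimension $l$. The factors in \eqref{eq:beta} become $(l-2+2i)/(N-2+2i)$ and the bound is unchanged. Now \eqref{eq:thin-missed} gives $2k_\C(A)\ge ck(A)/14$.
\end{proof}

\subsection{Optimality. Sets of a given measure \label{sec:optimality}}

For the sets $\Ev_k(B)$ we have $p_1\ge\gamma(B)$. Thus \eqref{eq:threshold} with $k=1$ already gives
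\begin{align}\label{eq:crude}
\tau(B)\le1+2C_2\log(1/\gamma(B)).
\end{align}
We now find the best constant in an estimate of this form.

\begin{theorem}\label{th:measure}
For every $\eta>0$ there is a constant $C(\eta)$ such that for all $N\ge2$ and all open or closed sets $A\subseteq S^{N-1}$ of positive measure,
\begin{displaymath}
k(A)\le(2+\eta)\log\frac1{\sigma(A)}+C(\eta).
\end{displaymath}
\end{theorem}

\begin{example}\label{ex:cap}
Let $A=\{x\in S^{N-1}\colon x_1^2\ge s/N\}$. Then $E_k$ meets $A$ if and only if $N|P_{E_k}e_1|^2\ge s$. As $N\to\infty$, the probability of this event tends to $\p(\chi_k^2\ge s)$, and $\sigma(A)\to\p(\chi_1^2\ge s)$. Letting next $s\to\infty$ we get $k(A)=(1+o(1))s$ and $\log(1/\sigma(A))=(1/2+o(1))s$. So the constant $2$ cannot be lowered. By the central limit theorem the transition window has width of order $\sqrt s$, which matches Corollary \ref{cor:threshold}.
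\end{example}

The constant $2$ comes from the following lemma, in which the set is only approached. Its proof uses the formula of Bou\'e and Dupuis \cite{BD}: if $W$ is a standard Brownian motion in $\R^N$ and $\varphi$ is a bounded Borel function, then
\begin{align}\label{eq:BD}
-\log\E e^{-\varphi(W_1)}=\inf_u\E\Big[\varphi\Big(W_1+\int_0^1u_t\,dt\Big)+\frac12\int_0^1|u_t|^2dt\Big],
\end{align}
where $u$ runs over the processes progressively measurable with respect to the filtration of $W$. A related use of stochastic control, for projections of Gaussian point clouds, appears in \cite{MZ}.

\begin{lemma}\label{le:steering}
Let $L\ge1$ and let $V\subseteq\R^N$ be a Borel set with $\gamma(V)=e^{-m}$, where $m\le2L$. Put $k=\lfloor2m+C_4L^{7/8}\rfloor$. With probability at least $L^{-1/8}/4$ there is $\theta\in S^{k-1}$ such that $\dist(G_k\theta,V)\le C_4L^{3/8}$.
\end{lemma}

\begin{proof}
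Let $\delta=L^{-1/8}$, $J=\lceil\sqrt L\rceil$ and $Q=(1+\delta)(m+1)$. By \eqref{eq:BD} with $\varphi=Q\mathbf{1}_{V^c}$, there is a process $u$ such that, for $X=W_1+\int_0^1u_t\,dt$,
\begin{displaymath}
\E\Big[Q\mathbf{1}_{\{X\notin V\}}+\frac12\int_0^1|u_t|^2dt\Big]\le m+1 .
\end{displaymath}
By Markov's inequality, with probability at least $\delta/2$,
\begin{align}\label{eq:good}
X\in V\quad\textrm{and}\quad\int_0^1|u_t|^2dt\le2Q .
\end{align}
Divide $[0,1]$ into $J$ equal intervals. Let $Z_j$ be $\sqrt J$ times the increment of $W$ over the $j$-th interval, let $v_{j+1}$ be $\sqrt J$ times the integral of $u$ over it, and let $v_1=0$. Then $v_j$ is known at the beginning of the $j$-th interval, and
\begin{displaymath}
X=\frac1{\sqrt J}\Big(\sum_{j=1}^J(Z_j+v_j)+v_{J+1}\Big),\qquad\sum_{j=1}^{J+1}|v_j|^2\le\int_0^1|u_t|^2dt .
\end{displaymath}

We reproduce the $j$-th summand with $k_j=\lfloor|v_j|^2\rfloor+1$ new columns. Let $a_j=v_j/|v_j|$, with $a_j=e_1$ if $v_j=0$. Using independent randomness, draw a standard Gaussian vector $\xi_j\in\R^{k_j}$ and a standard Gaussian $N\times k_j$ matrix $\Gamma_j$. Put $\theta_j=\xi_j/|\xi_j|$ and
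\begin{displaymath}
G^{(j)}=a_j\xi_j^T+(\id-a_ja_j^T)\big(Z_j\theta_j^T+\Gamma_j(\id-\theta_j\theta_j^T)\big).
\end{displaymath}
Condition on $W$ up to time $(j-1)/J$ and on the earlier blocks. Then $k_j$ and $a_j$ are fixed, and the matrix in the last pair of parentheses is standard Gaussian and independent of $\xi_j$. So $G^{(j)}$ is conditionally standard Gaussian. Hence the columns of $G^{(1)},\ldots,G^{(J)}$, followed by further independent Gaussian vectors, form an i.i.d. sequence, which we take as $g_1,g_2,\ldots$

We have
\begin{displaymath}
G^{(j)}\theta_j=Z_j+v_j+\zeta_ja_j,\qquad\zeta_j=|\xi_j|-|v_j|-\la Z_j,a_j\ra .
\end{displaymath}
Since $\E\big||\xi_j|-\sqrt{k_j}\big|\le1$ and $0\le\sqrt{k_j}-|v_j|\le1$, we get $\E|\zeta_j|\le3$. Thus with probability at least $\delta/4$ both \eqref{eq:good} and $\sum_j|\zeta_j|\le12J/\delta$ hold. On this event $\sum_jk_j\le2Q+J\le k$, provided that $C_4$ is large. The unit vector $\theta=J^{-1/2}(\theta_1,\ldots,\theta_J,0,\ldots,0)\in\R^k$ then satisfies
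\begin{displaymath}
|G_k\theta-X|\le\frac{12\sqrt J}{\delta}+\sqrt{\frac{2Q}{J}}\le C_4L^{3/8}. \qedhere
\end{displaymath}
\end{proof}

To meet a set exactly we use Proposition \ref{prop:cover}. It shows that a set which is hard to meet can be made much more probable by a first approximate step.

\begin{proof}[Proof of Theorem \ref{th:measure}]
Let $K(L)$ be the supremum of $\tau(B)$ over all $N$ and all open $B\subseteq\R^N$ with $\gamma(B)\ge e^{-L}$. By \eqref{eq:crude}, $K(L)\le1+2C_2L$, so $\alpha=\limsup_{L\to\infty}K(L)/L$ is finite. In view of \eqref{eq:closed-open}, and passing from $A$ to the cone over it, it is enough to prove that $\alpha\le2$.

Suppose that $\alpha>2$. Choose a sequence of numbers $L\to\infty$ and open sets $B$ with $\gamma(B)\ge e^{-L}$ and $\tau(B)=(\alpha+o(1))L$. Apply Proposition \ref{prop:cover}, in which $k\ge L/C_3$. Put
\begin{displaymath}
j_0=\lceil3C_3\rceil,\qquad B'=B\cap\bigcup_{j\le j_0}B_j,\qquad s=s_{j_0},\qquad U=(B')^s .
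\end{displaymath}
Then $\gamma(B\setminus B')\le2^{-j_0k}\le e^{-2L}$ and $\gamma(U)\le2^{1-k}$.

Let $Y,Z$ be independent with law $\gamma$ and let $X=\rho Y+\sqrt{1-\rho^2}Z$, where $\rho=1-4^{-j_0}/(8C_3)$. We use Schechtman's symmetrization \cite{Sch89}, which is also the starting point of \cite{Ada}. The vectors $X+Y$ and $X-Y$ are independent. Given $X+Y$, the difference $\dist(Y,B')-\dist(X,B')$ is an odd $1$-Lipschitz function of $X-Y$, whose covariance is $2(1-\rho)\id$. By Gaussian concentration,
\begin{displaymath}
\p(X\in B',\,Y\notin U)\le\exp\Big(-\frac{s^2}{4(1-\rho)}\Big)\le e^{-2L}.
\end{displaymath}
Consider the open sets $B(y)=\{z\colon\rho y+\sqrt{1-\rho^2}z\in B\}$ and put $F(y)=\gamma(B(y))$. For large $L$ we obtain
\begin{displaymath}
\int_UF\,d\gamma=\p(X\in B,\,Y\in U)\ge e^{-L}-2e^{-2L}\ge e^{-L}/2 .
\end{displaymath}
Split $U$ according to the conditions $e^{-i}<F\le e^{1-i}$, $i=1,2,\ldots$ The parts with $i>L+3$ contribute at most $e^{-L}/4$ to the integral. Hence for some $i\le L+3$ the corresponding part $V$ has measure $e^{-m}$ with
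\begin{align}\label{eq:split}
m+i\le L+O(\log L),\qquad m\ge(k-1)\log2\ge cL,
\end{align}
where the second inequality holds because $V\subseteq U$.

By Lemma \ref{le:steering}, with probability at least $L^{-1/8}/4$ there is a unit vector $\theta$, involving only the first $2m+o(L)$ columns, such that the corresponding combination $y$ is at distance $O(L^{3/8})$ from $V$. Then $B(y)$ is a translate, by a vector $v$ of length $O(L^{3/8})$, of a set $S$ with $\gamma(S)\ge e^{-i}$. The Gaussian barycentre of $S$ has norm at most $\sqrt{2i}$, so by Jensen's inequality
\begin{displaymath}
\gamma(B(y))=\int_Se^{-\la z,v\ra-|v|^2/2}d\gamma(z)\ge\exp\big(-i-|v|\sqrt{2i}-|v|^2/2\big)=e^{-i-o(L)}.
\end{displaymath}
Now take $K(i+o(L))\le\alpha i+o(L)$ further columns. With conditional probability at least $1/2$, their combination with some unit vector of coefficients $\theta'$ lies in $B(y)$. The unit vector $(\rho\theta,\sqrt{1-\rho^2}\theta')$ then gives a point of $B$.

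We have shown that $\p(G_{k'}\in\Ev_{k'}(B))\ge L^{-1/8}/8$ for some integer $k'$ which, by \eqref{eq:split}, satisfies
\begin{displaymath}
k'\le2m+\alpha i+o(L)\le\alpha L-(\alpha-2)cL+o(L).
\end{displaymath}
But $\tau(B)=(\alpha+o(1))L$, so by Theorem \ref{th:threshold} this probability is exponentially small in $L$. This contradiction proves that $\alpha\le2$.
\end{proof}

\subsection{Further applications: orthogonal pairs and sparse recovery \label{sec:applications}}

It follows from the theorem of Frankl and Wilson \cite{FW} that a subset of the sphere without orthogonal pairs has exponentially small measure. The results above give a version for two different sets.

\begin{corollary}
If $A,A'\subseteq S^{N-1}$ are Borel sets of measure at least $C_5e^{-N/C_5}$, then some $x\in A$ is orthogonal to some $y\in A'$.
\end{corollary}

\begin{proof}
For large $C_5$ the assumption forces $N$ to be large. Replace $A$ by a compact subset of at least half its measure. By Theorem \ref{th:measure}, $k(A)\le N/2$. By Corollary \ref{cor:threshold} with $k=N-1$, the set of $y$ for which $y^\perp$ misses $A$ has measure at most $e^{-cN}<\sigma(A')$.
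\end{proof}

Corollary \ref{cor:threshold} also applies to compressed sensing. Let $1\le s\le N$ and let $\Phi$ be an $m\times N$ standard Gaussian matrix. Every $s$-sparse vector $x$ is the unique minimizer of the $\ell_1$ norm on $x+\ker\Phi$ if and only if $\ker\Phi$ misses the closed set of unit vectors which have at least half of their $\ell_1$ norm on $s$ coordinates. This is an increasing Borel property of the row space of $\Phi$. Hence the probability of recovering all $s$-sparse vectors simultaneously passes from near $0$ to near $1$ within $O(\sqrt{m_0})$ measurements of its critical value $m_0$. The convex theory of \cite{ALMT} gives such a window for the recovery of one fixed vector.

\subsection{Euclidean embeddings \label{sec:embeddings}}

We return to a norm $\|\cdot\|$ on $\R^N$ with median $M$ and maximum $b$ on the sphere. For $\varepsilon\in(0,1)$ put
\begin{displaymath}
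D_\varepsilon=\{x\in S^{N-1}\colon|\|x\|-M|>\varepsilon M\},\qquad L(\varepsilon)=\log\frac1{\sigma(D_\varepsilon)},\qquad\Lambda(\varepsilon)=\varepsilon^2N(M/b)^2 .
\end{displaymath}
If $D_\varepsilon$ is empty, then \eqref{eq:spherical} holds on all of $\R^N$. Otherwise we set $k_\varepsilon=k(D_\varepsilon)$.

\begin{theorem}\label{th:Dvoretzky}
For every norm on $\R^N$ and every $\varepsilon\in(0,1)$ with $D_\varepsilon\ne\emptyset$ the following holds.
\begin{itemize}
\item[a)] Condition \eqref{eq:spherical} holds for $k<k_\varepsilon$, and fails for $k\ge k_\varepsilon$, with probability at least
\begin{displaymath}
1-\exp\Big(-\frac{(k-k_\varepsilon)^2}{C_2\max(k,k_\varepsilon)}\Big).
\end{displaymath}
\item[b)] $k_\varepsilon\simeq\kappa(D_\varepsilon)$.
\item[c)] For every $\eta>0$,
\begin{displaymath}
\frac{cL(\varepsilon/2)}{\log\big(e+L(\varepsilon/2)/\Lambda(\varepsilon)\big)}\le k_\varepsilon\le(2+\eta)L(\varepsilon)+C(\eta).
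\end{displaymath}
\end{itemize}
\end{theorem}

\begin{proof}
Parts a), b) and the upper bound in c) are Corollary \ref{cor:threshold} and Theorems \ref{th:formula} and \ref{th:measure} for the open set $D_\varepsilon$. Lemma \ref{le:tube}, applied to the closure of $D_\varepsilon$ with $l=k_\varepsilon$, gives for every $r>0$
\begin{align}\label{eq:one-scale}
\log\frac1{\sigma(D_\varepsilon^{\,r})}\le Ck_\varepsilon\log\Big(e+\frac{k_\varepsilon}{Nr^2}\Big).
\end{align}
For $r=\varepsilon M/(2b)$ we have $D_\varepsilon^{\,r}\subseteq D_{\varepsilon/2}$ and $Nr^2=\Lambda(\varepsilon)/4$. This proves the lower bound in c) if $k_\varepsilon\le L(\varepsilon/2)$. In the opposite case there is nothing to prove.
\end{proof}

The upper bound in c) reverses Milman's argument. If \eqref{eq:spherical} holds with probability greater than $1/2$, then
\begin{displaymath}
\sigma\big(|\|x\|-M|>\varepsilon M\big)\le e^{-(1/2-o(1))k}\quad\textrm{as }k\to\infty,
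\end{displaymath}
uniformly in the norm, $N$ and $\varepsilon$.

The next proposition shows that the improvement found in \cite{Ada} holds for every norm whose median is close to its maximum.

\begin{prop}\label{prop:near}
If $M\ge(1-\delta)b$ for some $\delta\in(0,2/3]$, then $k_\varepsilon\ge cN\min(\varepsilon,\varepsilon^2/\delta)$ for every $\varepsilon\in(0,1)$ with $D_\varepsilon\neq\emptyset$.
\end{prop}

\begin{proof}
We may assume that $b=1$, so that the dual unit ball $K^\circ$ lies in the Euclidean unit ball. For $x\in S^{N-1}$,
\begin{displaymath}
\varphi(x):=\sqrt{1-\|x\|}=\min_{y\in K^\circ}\sqrt{\frac{|x-y|^2+1-|y|^2}{2}} .
\end{displaymath}
Thus $\varphi$ is $1$-Lipschitz. Its median is $\varphi_0=\sqrt{1-M}\le\sqrt\delta$. On $D_\varepsilon$ the number $u=|\varphi-\varphi_0|$ satisfies $u(u+2\sqrt\delta)\ge|\varphi^2-\varphi_0^2|>\varepsilon/3$. Hence $u>2r$, where $r=\frac1{24}\min(\sqrt\varepsilon,\varepsilon/\sqrt\delta)$. By L\'evy's concentration inequality,
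\begin{displaymath}
\sigma(D_\varepsilon^{\,r})\le\sigma(|\varphi-\varphi_0|>r)\le2e^{-cNr^2},
\end{displaymath}
and \eqref{eq:one-scale} gives $k_\varepsilon\ge cNr^2$.
\end{proof}

Finally, consider $\ell_1^n(\ell_2^m)$, i.e. the space $(\R^m)^n$ with the norm $\|x\|=\sum_{i=1}^n|x_i|$.

\begin{corollary}\label{cor:matrix}
Let $n\ge2$, $m\ge1$, $N=nm$ and $0<\varepsilon\le1/C_6$. For the norm of $\ell_1^n(\ell_2^m)$,
\begin{displaymath}
k_\varepsilon\simeq1+N\min(\varepsilon,\varepsilon^2m).
\end{displaymath}
\end{corollary}

\begin{proof}
Let $x$ be uniform on the sphere. Here $b=\sqrt n$ and $\E\|x\|=n\,\E\chi_m/\E\chi_N\ge b\sqrt{m/(m+1)}$. Markov's inequality for $b-\|x\|$ gives $1-M/b\le\min(2/3,1/m)$. The lower bound thus follows from Proposition \ref{prop:near}, once we know that $D_\varepsilon\neq\emptyset$. By Theorem \ref{th:Dvoretzky} c) it remains to show that
\begin{align}\label{eq:matrix-tail}
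L(\varepsilon)\le C\big(1+N\min(\varepsilon,\varepsilon^2m)\big).
\end{align}

For $i\le n/2$ write $(|x_{2i-1}|,|x_{2i}|)=R_i(\cos(\pi/4+t_i),\sin(\pi/4+t_i))$, so that $|x_{2i-1}|+|x_{2i}|=\sqrt2R_i\cos t_i$. The angles $t_i$ are independent of each other and of the remaining data which determine $x$. They have density proportional to $\cos^{m-1}(2t)$ on $(-\pi/4,\pi/4)$. We may therefore take $t_i=\frac12\arctan(Z_i/Y_i)$, with independent standard Gaussian $Z_i$ and $\chi_m$ distributed $Y_i$.

For $0<s\le\sqrt m$ let $x'$ be obtained from $x$ by replacing each $Z_i$ with $(1+s)Z_i$. The relative entropy of the law of $(1+s)Z_i$ with respect to that of $Z_i$ is at most $s^2$. So the law $\nu$ of $x'$ has relative entropy at most $ns^2$ with respect to $\sigma$.

The replacement does not increase any $\cos t_i$. Call $i$ good if $1/C\le\sqrt m|Z_i|/Y_i\le C$, with $C$ so large that this has probability at least $0.99$ for all $m$. The derivative of $u\mapsto\cos(\frac12\arctan u)$ is at most $-cu$ on $[0,2C]$. Hence for good $i$ the value $\cos t_i$ decreases by at least $c(s+s^2)/m$.

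By Markov's inequality, with probability at least $0.98$ the good indices carry at least half of $\sum_iR_i$. Moreover $\sum_iR_i\ge c\sqrt n$ with probability at least $0.94$. Indeed, write $x=g/|g|$ with $g$ Gaussian. With probability at least $0.98$, half of the pairs of blocks of $g$ have length at least $c\sqrt m$, and $|g|\le5\sqrt N$ with probability at least $0.96$. Since $\p(\|x\|\le M)\ge1/2$ and $M\le\sqrt n$, we conclude that
\begin{displaymath}
\p\Big(\|x'\|\le M-c_1M\frac{s+s^2}{m}\Big)\ge\frac13
\end{displaymath}
for a universal $c_1>0$.

If $C_6$ is large, we can choose $s\le\sqrt m$ with $c_1(s+s^2)=2\varepsilon m$. Then $\nu(D_\varepsilon)\ge1/3$ and $s^2\le C\min(\varepsilon m,\varepsilon^2m^2)$. The data processing inequality gives $\nu(D_\varepsilon)L(\varepsilon)\le ns^2+\log2$, which proves \eqref{eq:matrix-tail}.
\end{proof}

\begin{remark}
Let $d_A\ge2$ and measure the first factor of a pure state $\psi\in\C^{d_A}\otimes\C^{d_B}$ in the computational basis. The fidelity between the outcome distribution and the uniform one is $d_A^{-1/2}$ times the norm of $\psi$ in $\ell_1^{d_A}(\ell_2^{2d_B})$. Consider the property that this fidelity stays within a factor $1\pm\varepsilon$ of its median for all states in a Haar distributed complex subspace. By Corollary \ref{cor:matrix} and Proposition \ref{prop:complex}, for $\varepsilon\le1/C_6$ its critical dimension is of order $1+d_Ad_B\min(\varepsilon,\varepsilon^2d_B)$.
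\end{remark}

\section{Concluding remarks}

Every increasing Borel property of a Haar distributed subspace has a sharp threshold (Corollary \ref{cor:threshold}). For the property of meeting an open or closed set, the threshold is located up to universal factors by the covering condition of Definition \ref{def:thin} (Theorem \ref{th:formula}), and it is asymptotically at most twice the logarithm of the inverse measure of the set (Theorem \ref{th:measure}). For norms this gives a two-sided form of the randomized Dvoretzky theorem, with the same $\varepsilon$ in both directions (Theorem \ref{th:Dvoretzky} a), b)).

All our upper bounds concern Haar distributed subspaces. They do not exclude better sections chosen in another way. In particular they do not directly cover the model of \cite{Ada}, in which the subspace is built from several independent unitary matrices.

Example \ref{ex:cap} suggests an exact isoperimetric question, which we leave open. For fixed $N$ and $k$, does a pair of antipodal caps minimize the probability of meeting $E_k$ among all closed symmetric sets of the same measure? Theorem \ref{th:measure} supports this only to first order in the critical dimension, and only for $k$ small compared with $N$.

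\end{document}
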